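# Polynomial-Time Linear Discriminant Analysis Loses log log M Nats

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the design of a $d$-dimensional linear projection that maximizes the Shannon mutual information with a label taking $M$ values, and determine how much information an efficient algorithm must give up. For Gaussian classes with a common covariance, one convex program followed by a random projection comes within $\log(1+\log M)+0.7d+1$ nats of the global optimum, at every signal-to-noise ratio. For each fixed $d$, this is the best possible guarantee up to an additive constant, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same analysis applies to the Bayes classifier. When some projection attains 99% accuracy, the best accuracy that can be guaranteed in polynomial time is of order $1/\log M$. The lower bound encodes hypergraph coloring in the projections of a random Cantor set. We also show that the term linear in $d$ is unavoidable, and extend the information guarantee to non-Gaussian classes.

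## 1. Introduction

Many classifiers observe a signal only through a few linear measurements. Information discarded at this stage cannot be recovered later, so the choice of projection limits the whole system. Linear Discriminant Analysis (LDA) (Fisher, 1936) makes this choice by solving an eigenvalue problem. For $M$ Gaussian classes with a common covariance, it loses nothing if $M-1$ features are kept. With fewer features it may lose almost everything.

A principled alternative is to maximize the mutual information (MI) between the features and the label. Early methods optimized surrogates, based on Rényi entropy (Torkkola, 2003) or on a Gaussian approximation (Nenadic, 2007). Chen et al. (2012) used a gradient formula from communications theory to run gradient ascent on the Shannon MI itself. They noted the possibility of local optima, and gave no guarantee relative to the best projection.

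The same question arises elsewhere. In precoder design, Payaró & Palomar (2009) proved NP-hardness for a minimum-distance criterion, and left the complexity of MI maximization open. For the Bayes error, Hamsici & Martinez (2008) found the best single feature by searching over orderings of the classes, of which there may be exponentially many.

The main contribution of this paper is an algorithm with a matching hardness theorem. For every fixed number of features, the worst-case cost of polynomial-time design is $\log\log M\pm O(1)$ nats. The double logarithm has a geometric source. A fractal of dimension exactly one can project onto a full interval in special directions, while its typical projection is shorter by a factor logarithmic in the resolution. We show that a suitably distributed random direction loses no more than this factor, and that finding the special directions is NP-hard. To our knowledge, these are the first matching additive bounds for this design problem.

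## 2. Main Result

Let the label $C$ take values $1,\dots,M$ with positive probabilities $w_i$, and let $x\mid C=i\sim\mathcal N(\mu_i,\Omega)$ in $\mathbb R^p$. We observe $\Phi x+\epsilon$, where $\Phi\Phi^\top=I_d$ and $\epsilon\sim\mathcal N(0,\sigma^2I_d)$. We assume $\Omega+\sigma^2I\succ0$. The measurement noise can be absorbed into the class covariance, after which performance depends only on the row space of $\Phi$. Whitening therefore reduces the model to

$$Y=\Phi\mu_C+Z,\qquad Z\sim\mathcal N(0,I_d). \tag{1}$$

Write $\gamma$ for the standard Gaussian density. For any $d\times p$ matrix $A$, define the information and the Bayes accuracy

$$I(A)=I(C;A\mu_C+Z),\qquad S(A)=\int\max_i w_i\gamma(y-A\mu_i)\,dy .$$

Let $I^\star$ and $S^\star$ be their maxima subject to $AA^\top=I_d$. If $\|B\|\le1$, the channel $BA$ can be simulated from the channel $A$ by applying $B$ and adding noise. Hence $I(BA)\le I(A)$ and $S(BA)\le S(A)$. In particular, $I^\star$ and $S^\star$ are also the maxima over $\|A\|\le1$.

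Logarithms are natural. The priors and means are given as rational numbers, and Gaussian sampling and matrix factorizations count as polynomial-time operations.

**Theorem 1.** *A randomized algorithm, running in time polynomial in the input length, returns $d\times p$ matrices $\Phi,\Phi'$ with orthonormal rows such that*

$$\mathbb E\,I(\Phi)\ \ge\ I^\star-\log(1+I^\star)-0.7d-1, \tag{2}$$

$$\mathbb E\,S(\Phi')\ \ge\ \frac{e^{-1.2d}\,(S^\star)^{d+1}}{1+\log M}. \tag{3}$$

*If $d<p$ and the algorithm may return $d+1$ rows, its expected information is at least $I^\star-0.7(d+1)-\log(d+1)$, where $I^\star$ is still the optimum for $d$ rows.*

*Proof.* For $Q\succeq0$ with $\operatorname{tr}Q=d$, put

$$D_{ij}=(\mu_i-\mu_j)^\top Q(\mu_i-\mu_j),\qquad V_i(Q)=\sum_jw_j\Big(2+\frac{D_{ij}}d\Big)^{-d/2},$$

and define

$$F_I(Q)=-\sum_iw_i\log V_i(Q),\qquad F_S(Q)=\sum_iw_i\Big(\frac{w_i}{V_i(Q)}\Big)^{1/d}. \tag{4}$$

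For $s>0$, the power mean $(\sum_jw_jt_j^{-s})^{-1/s}$ is concave in $t\in(0,\infty)^M$. So are its logarithm and its square root. Thus $F_I$ and $F_S$ are concave. Their Lipschitz constants have polynomial bit length, and $F_S\ge1/M$. The ellipsoid method therefore maximizes $F_I$ within an additive $0.01$, and $F_S$ within a factor $e^{-0.01}$, in polynomial time.

*Rounding.* Let $A$ have $d$ independent $\mathcal N(0,Q/d)$ rows, and set

$$T_i=\sum_jw_j\exp\big(-\tfrac12\|Z+A(\mu_i-\mu_j)\|^2\big).$$

The vector in the exponent has distribution $\mathcal N(0,(1+D_{ij}/d)I_d)$, so $\mathbb E\,T_i=V_i(Q)$. When $C=i$, the posterior probability of the true class is $w_ie^{-\|Z\|^2/2}/T_i$. The Bayes rule is at least as accurate as sampling from the posterior. Consequently

$$I(A)=-\frac d2-\sum_iw_i\,\mathbb E_Z\log T_i,\qquad S(A)\ge\sum_iw_i^2\,\mathbb E_Z\frac{e^{-\|Z\|^2/2}}{T_i}. \tag{5}$$

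Take a singular value decomposition $A=U\operatorname{diag}(\sigma_k)\Phi$. Let $G=\operatorname{diag}(\max(\sigma_k,1))$ and $\Lambda=\log\det G$. Since $\log\max(\sigma_k,1)\le\sigma_k^2/(2e)$ and $\mathbb E\|A\|_F^2=d$, we have $\mathbb E\Lambda\le d/(2e)$. Adding independent noise does not decrease differential entropy, so

$$I(A)\le I(G\Phi)=h(\Phi\mu_C+G^{-1}Z)-h(Z)+\Lambda\le I(\Phi)+\Lambda .$$

A change of variables and the inequality $\gamma(Gy)\le\gamma(y)$ give $S(A)\le S(G\Phi)\le e^{\Lambda}S(\Phi)$. Now apply Jensen's inequality in (5), and note that $\frac12+\frac1{2e}<0.69$:

$$\mathbb E\,I(\Phi)\ge F_I(Q)-0.69d, \tag{6}$$

$$\mathbb E\,S(\Phi)\ge\sum_iw_i^2\,e^{-\mathbb E\Lambda-d/2-\mathbb E\log T_i}\ge e^{-0.69d}\sum_i\frac{w_i^2}{V_i(Q)}\ge e^{-0.69d}F_S(Q)^d. \tag{7}$$

*Comparison with the optimal information.* Let $\Phi^\star$ attain $I^\star$, and put $Q^\star=\Phi^{\star\top}\Phi^\star$ and $x_i=\Phi^\star\mu_i$. Consider the kernel $k(y)=(1+\|y\|^2/d)^{-d/2}$. The ball of radius $\sqrt d$ has volume at most $(2\pi e)^{d/2}$, so the set $\{k\ge t\}$ has volume at most $(2\pi e)^{d/2}/t$. For $\theta>0$, integration over level sets gives

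$$\int k^{1+\theta}\le(2\pi e)^{d/2}(1+1/\theta).$$

Bound $h(Y)$ by its cross-entropy with the density proportional to $\sum_jw_jk(y-x_j)^{1+\theta}$. Then use concavity of the logarithm of the power mean, together with $\mathbb E[1+\|Y-x_j\|^2/d\mid C=i]=2+D_{ij}/d$. With $D_{ij}$ evaluated at $Q^\star$, this yields

$$I^\star\le\log\Big(1+\frac1\theta\Big)-\sum_iw_i\log\sum_jw_j\Big(2+\frac{D_{ij}}d\Big)^{-(1+\theta)d/2}. \tag{8}$$

Let $F=F_I(Q^\star)>0$. By Jensen's inequality, the right side is at most $\log(1+1/\theta)+(1+\theta)F$. Taking $\theta=1/F$ gives $I^\star\le F+1+\log(1+F)$. Whether or not $F\le I^\star$, it follows that $F\ge I^\star-1-\log(1+I^\star)$. With (6), this proves (2).

If instead $\theta=1/d$, the second term of (8) is exactly the objective $F_I$ for $d+1$ rows, evaluated at the feasible matrix $\frac{d+1}dQ^\star$. This proves the last assertion.

*Comparison with the optimal accuracy.* Now let $\Phi^\star$ attain $S^\star$, and define $Q^\star$ and $x_i$ as before. Let $p_i$ be the probability that its Bayes rule is correct on class $i$. Fix $j$. If $\|x_i-x_j\|^2\le d(T-1)$ with $T>1$, then

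$$\|y-x_i\|^2\ge\frac{\|y-x_j\|^2}{T}-\frac{\|x_i-x_j\|^2}{T-1}\ge\frac{\|y-x_j\|^2}{T}-d .$$

The decision regions are disjoint, so the sum of $p_i$ over these classes is at most $e^{d/2}T^{d/2}$. Integrating over the level $t=T^{-d/2}$,

$$\sum_ip_i\Big(2+\frac{D_{ij}}d\Big)^{-d/2}\le\int_0^1\min\Big(M,\frac{e^{d/2}}t\Big)dt\le e^{d/2}(1+\log M).$$

Averaging over $j$ gives the same bound for $\sum_ip_iV_i(Q^\star)$. By Hölder's inequality and $p_i\le1$,

$$(S^\star)^{d+1}=\Big(\sum_iw_ip_i\Big)^{d+1}\le\Big(\sum_ip_iV_i(Q^\star)\Big)F_S(Q^\star)^d .$$

With (7), this proves (3). □

The design procedure has three steps:

1. Whiten the class means, and maximize $F_I$ (or $F_S$) over $Q\succeq0$ with $\operatorname{tr}Q=d$.
2. Draw a $d\times p$ matrix with independent $\mathcal N(0,Q/d)$ rows.
3. Return its $d$ right singular vectors.

Both $I(\Phi)$ and $S(\Phi)$ can be estimated to inverse-polynomial accuracy by Monte Carlo simulation of the posterior. Repeating steps 2 and 3 and keeping the best result therefore gives the same guarantees with high probability, up to an inverse-polynomial error.

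Since $I^\star\le\log M$, the loss in (2) is at most $\log\log M+O(d)$. The next theorem shows that this cannot be improved.

**Theorem 2.** *Fix $d\ge1$ and $\eta>0$. There is a constant $B_0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm distinguishes the following two cases of model (1) with equiprobable classes:*

*(i) $S^\star\ge1-\eta$ and $I^\star\ge\log M-\eta$;*

*(ii) $S^\star\le B_0/\log M$ and $I^\star\le\log M-\log\log M+B_0$.*

A design algorithm that always lost less than $\log\log M-B_0-\eta-1$ nats would distinguish these cases, because its output can be evaluated. So would one that achieved accuracy $2B_0/\log M$ in case (i). Thus, for fixed $d$, (2) is optimal up to an additive constant, and (3) is optimal up to a constant factor whenever $S^\star$ is bounded below.

## 3. Theoretical Analysis

The reductions start from the following known result.

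**Theorem 3.** *(Guruswami, 2004) Given a 3-uniform hypergraph, it is NP-hard to distinguish the case in which some 2-coloring has no monochromatic edge from the case in which every 2-coloring leaves at least $1/25$ of the edges monochromatic.*

We call these cases *colorable* and *far from colorable*. Let the hypergraph have $n$ edges, with $n$ large, and $\nu\le3n$ vertices, none isolated.

Choose a uniformly random edge $\{v,v',v''\}$ with a uniformly distinguished vertex $v$. Let $\pi_v$ be the probability that $v$ is the distinguished vertex, and put $t_v=\lceil\pi_v^{-1/2}\rceil$. The resulting *test* is the pair of vectors

$$\boldsymbol a=t_ve_v,\qquad\boldsymbol b=t_ve_v+t_{v'}e_{v'}+t_{v''}e_{v''}$$

in $\mathbb R^\nu$. For $\|u\|\le1$, write $a=u^\top\boldsymbol a$ and $b=u^\top\boldsymbol b$. Since $\pi_vt_v^2\le4$, we have $\mathbb E|a|\le2$ and $\mathbb E|b|\le6$.

- If $\chi\in\{\pm1\}^\nu$ is a proper coloring, then $u_v=\chi_v/t_v$ defines a vector of norm at most one. For this vector, $a,b\in\{\pm1\}$ in every test.
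- If the hypergraph is far from colorable, take any $u$ and color $v$ according to whether $u_v\ge0$. With probability at least $1/75$, the edge is monochromatic and its distinguished vertex minimizes $|t_vu_v|$. Then $a=\rho b$ for some $\rho\in[0,1/3]$.

Call a test *bad* if $a=\rho b$ with $\rho\in[0,1/3]$ and also $|b|\le900$. In the second case, Markov's inequality shows that a test is bad with probability at least $1/150$.

We now build point sets that magnify this difference. For lists of points $K,K'$ of sizes $m,m'$ and a vector $\boldsymbol c$, define

$$K\oplus_{\boldsymbol c}K'=\Big(K-\frac{m'}2\boldsymbol c\Big)\cup\Big(K'+\frac m2\boldsymbol c\Big),$$

keeping repeated points. Let $E_m=\{j-\frac{m+1}2:1\le j\le m\}$. If $u^\top K=E_m$, $u^\top K'=E_{m'}$ and $u^\top\boldsymbol c=\pm1$, the two projections are placed side by side in one of the two orders. Hence

$$u^\top(K\oplus_{\boldsymbol c}K')=E_{m+m'}. \tag{9}$$

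Define a random list $K_m$ of $m$ points recursively. Draw a fresh test $(\boldsymbol a,\boldsymbol b)$. For $0\le m\le3$, put $K_m=E_m\boldsymbol a$. For $m\ge4$, let $q=\lfloor m/4\rfloor$ and draw $\beta$ uniformly from $\{0,\dots,2q-1\}$. Independently generate lists $K^1,\dots,K^4$ of sizes

$$(m_1,m_2,m_3,m_4)=(q,\ q,\ \beta,\ m-2q-\beta),$$

and set

$$K_m=\big(K^1\oplus_{\boldsymbol a}(K^2\oplus_{\boldsymbol b}K^3)\big)\oplus_{\boldsymbol a}K^4. \tag{10}$$

Note that $q\ge m/7$ and $m_i\le3m/4$.

In the colorable case, (9) gives $u^\top K_m=E_m$ for the vector $u$ above, whatever the random choices. In the other case, bad tests cause overlaps at every scale.

**Lemma 1.** *Suppose the hypergraph is far from colorable, and fix $\|u\|\le1$. Let $N_m=u^\top K_m+[-450,450]$, and let $|N_m|$ be its Lebesgue measure. With $\varepsilon=10^{-8}$,*

$$\mathbb E|N_m|\le\psi(m):=\frac{1800\,m}{1+\varepsilon\log m}\qquad(m\ge1).$$

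*Proof.* Put $\psi(0)=0$, $L_0(m)=\mathbb E|N_m|$ and $L_1(m)=\mathbb E\int_{N_m}|y|\,dy$. We prove by induction that

$$L_0(m)\le\psi(m),\qquad L_1(m)\le500\,m\,\psi(m). \tag{11}$$

For $m\le3$, this follows from $L_0(m)\le900m\le\psi(m)$ and $L_1(m)\le900m(2+450)$. Let $m\ge4$. We will use that $\psi(x)/\sqrt x$ is increasing for $x\ge1$.

*The first moment.* In (10), each projected sublist is translated by at most $m(|a|+|b|)$. The test is independent of $\beta$ and of the sublists. Therefore

$$L_1(m)\le\mathbb E\sum_i\big(L_1(m_i)+8mL_0(m_i)\big)\le\big(500\sqrt{3/4}+32\big)m\psi(m)\le500\,m\psi(m).$$

*The overlap.* We claim that

$$L_0(m)\le\mathbb E\sum_i\psi(m_i)-10^{-9}\,\frac{\psi(q)^2}q. \tag{12}$$

If $L_0(q)\le\psi(q)/2$, the first two sublists already save $\psi(q)\ge\psi(q)^2/(1800q)$, and (12) follows from subadditivity of measure. So assume $L_0(q)>\psi(q)/2$.

The translations applied to $u^\top K^1$ and $u^\top K^2$ differ by

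$$\Delta=\frac{b-a}2\,\beta-qa .$$

Let $f(y)=\mathbb P(y\in N_q)$. The two lists are independent of each other and of $\Delta$. Subtracting their expected overlap gives

$$L_0(m)\le\mathbb E\sum_iL_0(m_i)-\mathbb E\int f(y)f(y+\Delta)\,dy. \tag{13}$$

Condition on a bad test. Then $\Delta=\delta(\beta-\beta_0)$, where

$$\delta=\frac{b-a}2,\qquad|\delta|\le450,\qquad\beta_0=\frac{2q\rho}{1-\rho}\in[0,q].$$

Each value $\beta=\lceil\beta_0\rceil+k$ with $0\le k<q$ has probability $1/(2q)$. It gives $\Delta=\Delta_0+k\delta$, for a fixed $\Delta_0$ with $|\Delta_0|\le450$. Define

$$g(y)=\mathbb P(y\in N_q,\ y+\Delta_0\in N_q)\,\mathbf 1\{|y|\le4000q\}.$$

Every component of $N_q$ has length at least $900$, so $|N_q\cap(N_q-\Delta_0)|\ge|N_q|/2$. By Markov's inequality and (11),

$$\int g\ge\frac{L_0(q)}2-\frac{L_1(q)}{4000q}\ge\frac{\psi(q)}8 .$$

We have $f(y)\ge g(y)$ and $f(y+\Delta_0+k\delta)\ge g(y+k\delta)$. The average $\bar g(y)=\frac1q\sum_{k<q}g(y+k\delta)$ is supported in an interval of length $8450q$. Expanding $\bar g^2$ and then applying the Cauchy–Schwarz inequality, the conditional expected overlap is at least

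$$\frac1{2q}\sum_{k=0}^{q-1}\int g(y)g(y+k\delta)\,dy\ \ge\ \frac14\int\bar g^2\ \ge\ \frac{(\psi(q)/8)^2}{4\cdot8450\,q}.$$

A test is bad with probability at least $1/150$, so (13) implies (12).

*Closing the induction.* Let $\ell=1+\varepsilon\log m$. For $m_i\ge1$,

$$\psi(m_i)-\frac{m_i}m\psi(m)=\frac{\varepsilon\psi(m_i)}{\ell}\log\frac m{m_i}\le\frac{\varepsilon\psi(m)}\ell\sqrt{\frac{m_i}m}\log\frac m{m_i}\le\frac{1800\,\varepsilon m}{\ell^2}.$$

Hence $\sum_i\psi(m_i)\le\psi(m)+7200\,\varepsilon m/\ell^2$. The term subtracted in (12) is at least $10^{-9}\cdot1800^2m/(7\ell^2)$, which exceeds $7200\,\varepsilon m/\ell^2$. This proves (11). □

*Proof of Theorem 2.* Constants in $O(\cdot)$ may depend on $d$ and $\eta$. Draw $J=n^4$ independent copies $K^{(1)},\dots,K^{(J)}$ of $K_n$. Test vectors have norm $O(\sqrt n)$, and sizes decrease geometrically along the recursion. All points therefore have norm $O(n^{3/2})$, which is at most $W:=n^2$.

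Let $\tau$ be a large integer depending only on $d$ and $\eta$. Create one class with mean

$$2\tau\,(x,\ ln,\ k)\in\mathbb R^\nu\times\mathbb R\times\mathbb R^{d-1}$$

for each $l\le J$, each $x\in K^{(l)}$ and each $k\in\{1,\dots,W\}^{d-1}$. There are $M=JnW^{d-1}=n^{2d+3}$ classes, and we give them equal priors.

*Colorable case.* Take $u$ from a proper coloring. The map $(x,t,k)\mapsto\frac12(u^\top x+t,\ k)$ has norm at most one. It sends the means to distinct points of a translate of $\tau\mathbb Z^d$. Let $\hat Z$ be the point of $\tau\mathbb Z^d$ nearest to $Z$. Rounding the observation recovers the class when $\hat Z=0$, and $(Y,\hat Z)$ determines the class. Thus the error probability is at most $\mathbb P(\hat Z\ne0)$, and $H(C|Y)\le H(\hat Z)$. Both tend to zero as $\tau\to\infty$, which gives (i).

*Far from colorable case.* Take a $1/W$-net of the unit ball of $\mathbb R^\nu$, with at most $(3W)^{3n}$ points. At a net point $u$, the lengths $|u^\top K^{(l)}+[-450,450]|$ are independent and lie in $[0,900n]$. By Lemma 1 and Hoeffding's inequality, their average exceeds $\psi(n)+1$ with probability $e^{-\Omega(n^2)}$.

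Replacing any $u$ by its nearest net point moves each projected point by at most one, which changes each length by a factor of at most two. A union bound now shows that, with probability $1-o(1)$,

$$\sum_{l}\big|u^\top K^{(l)}+[-450,450]\big|=O\Big(\frac{Jn}{\log n}\Big)\quad\text{for all }\|u\|\le1. \tag{14}$$

Assume (14), and let $\Phi$ have orthonormal rows. Choose a unit vector $e\in\mathbb R^d$ orthogonal to the last $d-1$ columns of $\Phi$. Let $u$ consist of the first $\nu$ coordinates of $\Phi^\top e$.

Fix $l$. After a common translation, the projected means with this index have their $e$-components in $2\tau u^\top K^{(l)}$, and their remaining components in a ball of radius $2\tau W\sqrt d$. The number of unit cells of $\mathbb R$ meeting $u^\top K^{(l)}$ is at most the $l$th length in (14). Summing over $l$, all projected means are covered by $O(JnW^{d-1}/\log n)=O(M/\log M)$ unit cubes.

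The supremum of $\gamma(y-x)$ over $x$ in a unit cube has integral $O(1)$ in $y$. Therefore

$$M\,S(\Phi)=\int\max_i\gamma(y-\Phi\mu_i)\,dy=O(M/\log M).$$

Finally, let $r(y)$ be the density proportional to this integrand. Every class density is at most $M\,S(\Phi)\,r(y)$, so

$$I(\Phi)\le\frac1M\sum_iD_{\mathrm{KL}}\big(\mathcal N(\Phi\mu_i,I_d)\,\|\,r\big)\le\log\big(M\,S(\Phi)\big).$$

This gives (ii), and Theorem 3 completes the proof. □

If $K_n$ is replaced by $K_m$ for a large constant $m$, all outcomes of the construction can be listed in polynomial time, with multiplicities proportional to their probabilities. No sampling is then needed. Hence approximating $I^\star$ within any additive constant, or $S^\star$ within any constant factor, is NP-hard under deterministic reductions.

We next allow $d$ to grow, and show that the term linear in $d$ in (2) is also needed.

**Theorem 4.** *There is an absolute constant $\alpha>0$ with the following property. Given a hypergraph as above and any $1\le d\le\log n$, one can construct in randomized polynomial time a number $\iota$ and an instance of (1) with $\log M=\Theta(\log n)$. With probability $1-o(1)$, $I^\star\ge\iota$ if the hypergraph is colorable, and $I^\star\le\iota-\alpha d$ if it is far from colorable.*

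*Proof.* Draw a test and choose $\boldsymbol a$ or $\boldsymbol b$ with equal probability. Apply a fixed invertible linear map so that the resulting vector $z$ satisfies $\mathbb E\,zz^\top=I$. Each value of $z$ has probability at least $1/(6n)$, so $\|z\|^2\le6n$.

In the colorable case, some unit vector $u$ has $u^\top z=\pm1$ always. In the other case, $|a|\le|b|/3$ with probability at least $1/75$, and then one of $|a|,|b|$ is at distance at least $1/2$ from $1$. Thus

$$\mathbb E\,(|u^\top z|-1)^2\ge1/600\quad\text{for every }u\in\mathbb R^\nu. \tag{15}$$

Let $s\in(0,1)$ be a small constant and $J$ a large fixed power of $n$. Draw independent copies $z_{lt}$ of $z$. For each $l\le J$ and $\chi\in\{\pm1\}^d$, create an equiprobable class with mean

$$(\sqrt s\,\chi_1z_{l1},\ \dots,\ \sqrt s\,\chi_dz_{ld},\ ln).$$

Rounding the means to polynomially many bits changes the information by $o(1)$.

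*Colorable case.* Let row $t$ apply $\sqrt{1-1/n}\,u^\top$ to block $t$, and give the first row the last entry $n^{-1/2}$. This matrix has norm one. The index $l$ can be recovered with error probability $e^{-\Omega(n)}$. Given $l$, the channel consists of $d$ independent binary-input Gaussian channels. At signal-to-noise ratio $s$, such a channel carries $s/2-s^2/4+O(s^3)$ nats (Guo et al., 2005). Hence

$$I^\star\ge\log J+\tfrac d2\log(1+s)-O(s^3)\,d-o(1). \tag{16}$$

*Far from colorable case.* Fix $\Phi$, with blocks $\Phi_1,\dots,\Phi_d$ and one last column. Let $B$ be the $d\times d$ matrix with independent columns $\Phi_tz_t$. Then $\mathbb E\|B\|_F^2\le d$. Let $U$ be an orthogonal matrix nearest to $B$, and put $\omega=\mathbb E\|B-U\|_F^2$. We first show that $\omega=\Omega(d)$.

Take an independent copy $(B',U')$. Form $(\tilde B,\tilde U)$ by taking each column from $(B,U)$ or $(B',U')$ according to a fair coin. The matrix $\tilde B$ has the law of $B$, and $\mathbb E\|\tilde B-\tilde U\|_F^2=\omega$. So the mean squared distance from $\tilde U$ to the orthogonal group is at most $4\omega$. Since $\|\tilde U\|\le\sqrt2$, we obtain, with subscripts denoting columns,

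$$24\,\omega\ge\mathbb E\|\tilde U^\top\tilde U-I\|_F^2=\tfrac12\,\mathbb E\sum_{k\ne t}(U_k^\top U'_t)^2=\tfrac12\,\mathbb E\sum_t\big(1-(U_t^\top U'_t)^2\big).$$

Apply (15) conditionally on $U$, with $u=\Phi_t^\top U_t$:

$$\frac d{600}\le\mathbb E\sum_t(|U_t^\top B'_t|-1)^2\le2\omega+2\,\mathbb E\sum_t\big(1-(U_t^\top U'_t)^2\big)\le98\,\omega .$$

Next, for $\sigma\ge0$ let $x=\sqrt{(1+s\sigma^2)/(1+s)}$. Then $\log x^2\le x^2-1-(x-1)^2$ and $|x-1|\ge s|\sigma-1|/4$. Summing over the singular values of $B$ gives

$$\tfrac12\,\mathbb E\log\det(I+sBB^\top)\le\tfrac d2\log(1+s)-s^2\omega/32. \tag{17}$$

By the Gaussian maximum-entropy bound, $I(\Phi)-\log J$ is at most the average of $\frac12\log\det(I+sBB^\top)$ over the $J$ sampled tuples. This function is bounded, and Lipschitz in $\Phi$, with constants polynomial in $n$. For a large enough power $J$, Hoeffding's inequality and a net place the average within $1/n$ of its expectation for all $\Phi$, with probability $1-o(1)$.

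The gap between (16) and (17) is $(\Omega(s^2)-O(s^3))d-o(1)$. A small constant $s$ completes the proof. □

Consequently, (2) is also optimal up to a constant factor when $d$ lies between $\log\log M$ and a small constant multiple of $\log M$.

## 4. Mixture of GMMs Signal Model

Chen et al. (2012) allow arbitrary class distributions, and in their experiments each class is a Gaussian mixture model (GMM). The information guarantee extends to this setting. Suppose that

$$x=\mu_C+\xi+\zeta,\qquad\mathbb E\,\xi\xi^\top\preceq\kappa\,(\Omega+\sigma^2I), \tag{18}$$

where $\zeta\sim\mathcal N(0,\Omega)$ is independent of $(C,\xi)$. The law of $\xi$ may depend on the class in any way. If $\sigma>0$, every signal with finite variance satisfies (18) with $\Omega=0$ and some $\kappa$. For a mixture of GMMs, $\Omega$ may be any positive semidefinite lower bound on the component covariances.

**Theorem 5.** *Under (18), run the algorithm of Theorem 1 on the Gaussian model obtained by deleting $\xi$. In the true model, its expected information falls short of the optimum by at most*

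$$\log(1+\log M)+\big(0.7+\log(2+\kappa)\big)d+1 .$$

*Proof.* After whitening, let $Y=\Phi(\mu_C+\xi)+Z$ and $Y_0=\Phi\mu_C+Z_0$, with independent noises. Then $\mathbb E\|Y-Y_0\|^2\le(2+\kappa)d$. The two observations are independent given $C$, and each has conditional entropy at least $h(Z)$. Hence both $I(C;Y|Y_0)$ and $I(C;Y_0|Y)$ are at most

$$h(Y-Y_0)-h(Z)\le\tfrac d2\log(2+\kappa).$$

By the chain rule, $|I(C;Y)-I(C;Y_0)|$ obeys the same bound. Apply this to the optimal projection and to the returned one, and use (2). □

Model (18) contains the Gaussian case, so Theorem 2 applies to it. For fixed $d$ and $\kappa$, the optimal loss is again $\log\log M\pm O(1)$.

## 5. Related Methods

With a common covariance, LDA and Information Discriminant Analysis (Nenadic, 2007) both select the leading eigenvectors of the whitened between-class scatter. Their loss can be nearly $\log M$. To see this, place $M-1$ well-separated means symmetrically on one axis, and place the last mean very far out on a second axis. For $d=1$, both methods choose the second axis and merge $M-1$ classes. The first axis retains almost all the information.

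In model (1), the quadratic Rényi criterion used for comparison by Chen et al. (2012) equals

$$-\log\sum_{i,j}w_iw_j\,e^{-\|\Phi(\mu_i-\mu_j)\|^2/4}.$$

The objective $F_I$ takes the logarithm class by class, and averages this Gaussian kernel over a random projection. The averaged kernel decays like distance to the power $-d$, which just fails to be integrable in $\mathbb R^d$. This produces the logarithmic term in (2), and explains why one extra feature removes it.

Pairwise bounds on the information in a mixture are well established (Haussler & Opper, 1997; Kolchinsky & Tracey, 2017). Semidefinite relaxation with Gaussian rounding is also standard (Luo et al., 2007). Sharp approximation thresholds have been obtained for products of linear forms (Ebrahimnejad et al., 2024) and for power means of subspace volumes (Peregudin, 2026). These objectives are related to the log-determinant in Theorem 4. They do not measure the overlap between different parts of a projected set, which drives Theorem 2.

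The geometric ideas come from the study of fractal projections. The rounding analysis follows the energy method of Kaufman (1968) and Mattila (1990). Peres & Solomyak (2002) showed, by comparison with critical percolation on a tree, that the $n$th stage of a random planar Cantor set has expected mean projection length $O(1/n)$. Lemma 1 is an estimate of the same kind. Sets with prescribed projections in almost every direction go back to Falconer (1986). The new ingredient is the recursion (10), whose projection tiles an interval for every proper coloring, and collapses in each direction when the hypergraph is far from colorable.

## 6. Conclusion

For any fixed number of features, the Shannon-optimal linear discriminant can be approached in polynomial time within $\log\log M+O(1)$ nats, and no closer unless $\mathrm{NP}\subseteq\mathrm{BPP}$. When a highly accurate projection exists, the corresponding limit on classification accuracy is of order $1/\log M$. With one additional feature, the information loss no longer depends on $M$.

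The lower bounds are asymptotic, and their constants are large, whereas the algorithmic guarantees are explicit for every $M$. The exact coefficient of $d$ remains open.
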